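# Accelerating Voting with Many Candidates: Tight Quantum Bounds for Copeland and Maximin

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Han, Xia and Yu showed that a quantum computer finds the winner of an election with $O(n/\mathrm{MoV})$ queries to its $n$ votes, where $\mathrm{MoV}$ is the margin of victory. With $m$ candidates, their bound hides a factor of $(m!)^3$. For Copeland and maximin, known mean estimators lower this factor to $\tilde O(m)$. We prove that the optimal factor is $\tilde\Theta(m^{3/4})$ for Copeland and $\tilde\Theta(m^{5/8})$ for maximin. For the class of all anonymous rules it is $\Theta(m!)$. The upper bounds hold for every margin. The lower bounds apply to all quantum algorithms and cover $\mathrm{MoV}=n^c$ for every $c\in(1/2,1)$ and all sufficiently large $n$.

## 1 Introduction

Rank aggregation and crowdsourcing produce elections with many votes and many candidates. If the outcome is not too close, the winner can be found without reading every vote. Classical sampling uses about $(n/\mathrm{MoV})^2$ votes. Liu et al. [2023, Theorem 2] reduced this to $O(n\log(1/\varepsilon)/\mathrm{MoV})$ quantum queries, with error probability $\varepsilon$, for every anonymous rule that satisfies canceling out.

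That theorem treats $m$ as a constant. Its algorithm counts the $m!$ rankings separately, and its parameters give a hidden factor of $\Theta((m!)^3)$. For Copeland and maximin one can instead estimate all pairwise margins at once [Cornelissen et al., 2022], which gives a factor of $\tilde O(m)$. For maximin, nested Grover search gives the same factor, so it might seem optimal. However, each vote carries information about every pair of candidates, and search does not exploit this.

<p align="center"><b>What is the price of many candidates in quantum voting?</b></p>

We answer this question in three parts. First, we give algorithms for Copeland and maximin whose cost is sublinear in $m$. Second, we prove that their exponents, $3/4$ and $5/8$, are optimal. Third, we determine the optimal factor for general anonymous rules, with no canceling-out assumption in the upper bound. The first two parts are the main results. The upper bound in the third only removes logarithms from what known estimators give.

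| Rule | Liu et al. | Known estimators | Upper bound (Thm. 1) | Lower bound (Thms. 2, 3) |
|---|---|---|---|---|
| Copeland | $O((m!)^3)$ | $\tilde O(m)$ | $O(m^{3/4}\log^2m)$ | $\Omega(m^{3/4})$ |
| Maximin | $O((m!)^3)$ | $\tilde O(m)$ | $O(m^{5/8}\log^2m)$ | $\Omega(m^{5/8})$ |
| Any anonymous rule | $O((m!)^3)$ | $\tilde O(m!)$ | $O(m!)$ | $\Omega(m!)$ for some rule |

*Table 1: Queries in units of $n/\mathrm{MoV}$, at constant error. Tildes hide polylogarithmic factors.*

All our bounds count queries. We make no claim about gate count or space.

**Related works and discussions.** The estimators in Table 1 are those of Cornelissen et al. [2022] and van Apeldoorn [2021]. We use their idea of random linear phases, which goes back to Jordan [2005]. For two candidates, the lower bound $\Omega(n/\mathrm{MoV})$ follows from Nayak and Wu [1999].

Arora and Kumar [2026] and Gilani et al. [2026] study tournaments whose edges are queried directly. The latter prove that finding a vertex of maximum out-degree takes $\Theta(m^{3/2})$ edge queries. Their hard instances, like our Copeland instances, encode an OR of majorities. Edge-query lower bounds do not transfer to votes.

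Our upper bounds use the general adversary bound [Høyer et al., 2007; Lee et al., 2011]. Hiding a certificate in a random set, and letting weights depend on the values read, are ideas from learning graphs [Belovs, 2012a,b].

Our lower bounds combine adversary progress measures [Ambainis, 2002], recorded queries [Zhandry, 2019] and continuous-time oracles [Farhi and Gutmann, 1998]. Belovs [2019] settled the problem of distinguishing two fixed distributions. He also showed that unknown garbage in a sampling state can make problems harder, and our random phases play that role.

## 2 Preliminaries

**VOTING.** There are $n$ voters and $m\ge2$ candidates $1,\dots,m$. Let $\Sigma$ be the set of rankings. A profile is $x\in\Sigma^n$, and a rule $r$ assigns it a single winner. The rule is *anonymous* if it depends only on the histogram of $x$. It satisfies *canceling out* if adding one copy of each ranking never changes the winner.

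Put $\chi_{ab}(v)=1$ if the ranking $v$ prefers $a$ to $b$, and $\chi_{ab}(v)=-1$ if it prefers $b$ to $a$. The pairwise margins are $\mu_{ab}(x)=\frac1n\sum_j\chi_{ab}(x_j)$.

**Copeland** elects the candidate $a$ maximizing $\sum_{b\ne a}\operatorname{sgn}\mu_{ab}$. **Maximin** elects the candidate $a$ maximizing $\min_{b\ne a}\mu_{ab}$. Ties go to the largest index.

**Margin of victory.** $\mathrm{MoV}(x)$ is the least number of votes that must be changed to change $r(x)$. The algorithm is given an integer $k$ with $1\le k\le n$ and $k\le\mathrm{MoV}(x)$. Liu et al. also need such a bound to set their parameters.

**QUANTUM COMPUTATION.** Identify $\Sigma$ with $\mathbb Z_{m!}$. A query maps $|j,u\rangle$ to $|j,u+x_j\rangle$. Like a classical sample, it reads a whole vote. Quantum counting estimates one $\mu_{ab}$ to within $\gamma<1$, with failure probability $\eta$, using $O(\log(1/\eta)/\gamma)$ queries [Brassard et al., 2002]. All implied constants in this paper are absolute.

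Let $\Gamma$ be a matrix indexed by two sets of profiles $X$ and $Y$, and put $D_j(x,y)=\mathbf 1[x_j\ne y_j]$. Call $\Gamma$ *feasible* if $\|\Gamma\circ D_j\|\le1$ for every $j$. Here $\circ$ is the entrywise product and the norm is spectral. Submatrices of feasible matrices are feasible.

**Lemma 1** (Lee et al. [2011], Theorem 1.1). *Let $r$ be a function on $\mathcal P\subseteq\Sigma^n$ with finite range. Its quantum query complexity with error $1/3$ is $\Theta(\max\|\Gamma\|)$. The maximum is over feasible real symmetric $\mathcal P\times\mathcal P$ matrices that vanish wherever $r(x)=r(y)$.*

Write $\|K\|_\Gamma=\|\Gamma\circ K\|$. Abbreviate $\frac1n\sum_{j:x_j\ne y_j}$ to $\sum^{\ne}_j$.

**Lemma 2.** *Let $\Gamma$ be an $X\times Y$ matrix.*

1. *If $K(x,y)=\langle u_x,v_y\rangle$, then $\|K\|_\Gamma\le\|\Gamma\|\max\|u_x\|\max\|v_y\|$.*
2. *If $\Gamma$ is feasible and $K(x,y)=\sum^{\ne}_j\langle u_{xj},v_{yj}\rangle$, then $\|K\|_\Gamma\le\max\|u_{xj}\|\max\|v_{yj}\|$.*
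3. *Let $\mu$ map profiles to $\mathbb R^d$, with $\|\mu(x)-\mu(y)\|_*\ge\Delta$ on $X\times Y$ for some norm. Suppose a standard Gaussian vector $G$ satisfies $\Pr[\|G\|_*\ge\kappa\Delta]\le\eta$. Then $K(x,y)=\exp(-\kappa^2\|\mu(x)-\mu(y)\|_2^2/2)$ satisfies $\|K\|_\Gamma\le2\sqrt\eta\,\|\Gamma\|$.*

*Proof.* For part 1, write $\Gamma\circ K=U^*(\Gamma\otimes I)V$, where $U|x\rangle=|x\rangle\otimes u_x$ and $V|y\rangle=|y\rangle\otimes v_y$. For part 2, apply part 1 to each $\Gamma\circ D_j$ and average.

For part 3, let $\phi_x$ be the square root of the density of $\mu(x)+G/(2\kappa)$, so that $K=\langle\phi_x,\phi_y\rangle$. Let $U$ be the set of points at $\|\cdot\|_*$-distance less than $\Delta/2$ from $\mu(X)$. Then $\|\mathbf 1_{U^c}\phi_x\|$ and $\|\mathbf 1_U\phi_y\|$ are at most $\sqrt\eta$. Apply part 1 to both terms of $K=\langle\mathbf 1_{U^c}\phi_x,\phi_y\rangle+\langle\phi_x,\mathbf 1_U\phi_y\rangle$. ∎

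## 3 Quantum Voting Algorithm for Many Candidates

**Formal definition.** Algorithm 1 runs the algorithm of Lemma 1 on a suitable set of profiles. Our work lies in bounding its cost.

> **Algorithm 1.** Inputs: query access to the votes, $r$, $k$ and $\varepsilon$.
>
> 1. For Copeland or maximin with $k\le2+8\ln m$, read all votes and output the winner.
> 2. Otherwise, repeat the following $\Theta(\log(1/\varepsilon))$ times.
>    - (a) Let $\mathcal P$ be the set of profiles with $\mathrm{MoV}\ge k$.
>    - (b) For maximin with $k/n<m^{-3}$, estimate every $\mu_{ab}$ to within $m^3k/n$, with total failure probability $0.01$. Remove from $\mathcal P$ the profiles inconsistent with these estimates.
>    - (c) Run the algorithm of Lemma 1 for $r$ on $\mathcal P$. If $\mathcal P$ is empty, answer arbitrarily.
> 3. Output the most frequent answer.

**Weight the votes.** A *weight* is a function $w:\Sigma\to\mathbb C$ with $\operatorname{Re}w\ge0$. It assigns to a profile $x$ the unit vector
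$$\bigotimes_j\Big(e^{-w(x_j)/n}|\bot\rangle+\sqrt{1-|e^{-w(x_j)/n}|^2}\;|x_j\rangle\Big).$$
The inner products of these vectors are
$$K_w(x,y)=\exp\Big(-\sum\nolimits^{\ne}_j\big(\overline{w(x_j)}+w(y_j)\big)\Big).$$

Let $\Gamma$ be feasible and let $w$ be a random weight. For random variables $f_{xj},g_{yj}$ on the same probability space, Lemma 2(2) gives
$$\Big\|\,\mathbb E\Big[K_w\sum\nolimits^{\ne}_jf_{xj}\,g_{yj}\Big]\Big\|_\Gamma\le\max\|f_{xj}\|_{L^2}\max\|g_{yj}\|_{L^2}.\tag{1}$$
Since $1-K_w=\int_0^1K_{tw}\sum^{\ne}_j(\overline{w(x_j)}+w(y_j))\,dt$, it follows that
$$\|1-\mathbb EK_w\|_\Gamma\le2\max_v\|w(v)\|_{L^2}.\tag{2}$$

**Separate the winners.** We have $\|\Gamma\|=\|1\|_\Gamma$. The plan is to move from the all-ones kernel, in a few cheap steps, to a kernel of $\Gamma$-norm at most $\|\Gamma\|/2$. We first weight a sparse random set of pairwise comparisons. We then switch on the row belonging to the winner of $y$. For maximin, we finally switch on that candidate's worst comparison in $x$.

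## 4 Theoretical Analysis of the Algorithm

Theorem 1 follows from Proposition 1, which rests on Lemma 3. We give the proofs in that order.

**Theorem 1** (Guarantee of Algorithm 1). *For every $\varepsilon\in(0,1/3]$, Algorithm 1 has the following properties.*

1. *It is correct with probability at least $1-\varepsilon$.*
2. *For every anonymous rule, it makes $O\big(m!\cdot\frac nk\log\frac1\varepsilon\big)$ queries.*
3. *For Copeland, it makes $O\big(m^{3/4}\log^2m\cdot\frac nk\log\frac1\varepsilon\big)$ queries.*
4. *For maximin, it makes $O\big(m^{5/8}\log^2m\cdot\frac nk\log\frac1\varepsilon\big)$ queries.*

**Proposition 1.** *Let $\Gamma$ be a feasible $X\times Y$ matrix, and assign a candidate $a(y)$ to each $y\in Y$. Suppose that for every $(x,y)\in X\times Y$ there is a $b\ne a(y)$ with $|\mu_{a(y)b}(x)-\mu_{a(y)b}(y)|\ge\Delta$.*

1. *Then $\|\Gamma\|=O(m^{3/4}\log m/\Delta)$.*
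2. *If $b$ can be chosen as a function $b(x,a(y))$, then $\|\Gamma\|=O(m^{5/8}\log m/\Delta)$.*

*Proof of Theorem 1.* Each round is correct with probability at least $0.66$, so property 1 follows from the Chernoff bound. Line 1 costs $n=O(\log m\cdot n/k)$ queries, and line 2(b) costs $O(n/k)$. It remains to bound $\|\Gamma\|$ for the matrices in Lemma 1.

Choose a uniformly random set of candidates. Keep the rows of $\Gamma$ whose winner is in the set and the columns whose winner is not, and set all other entries to zero. The expected result is $\Gamma/4$. The same holds for any submatrix. At the cost of a factor of 4, we may therefore assume that rows and columns have disjoint sets of winners.

**Anonymous rules.** Two profiles in $\mathcal P$ with different winners have normalized histograms at $\ell_1$ distance at least $2k/n$. Take $w(v)=i\kappa G_v$, with independent standard real Gaussians $G_v$ and $\kappa=8\,m!\,n/k$. Then $\mathbb EK_w$ is the kernel of Lemma 2(3) for the normalized histograms. Markov's inequality gives $\Pr[\|G\|_1\ge16\,m!]\le1/16$. With (2) we obtain $\|\Gamma\|\le2\kappa+\|\Gamma\|/2$, which proves property 2.

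**Levels.** For each of the other two rules we construct an integer *level* $\ell(x)$ taking $O(m^3)$ values on $\mathcal P$. It will have this property: the pairs with $r(x)\ne r(y)$ and $\ell(x)\le\ell(y)$ satisfy the hypothesis of Proposition 1, with $a(y)=r(y)$ and $\Delta=\Omega(k/n)$.

This suffices. The pairs of equal level form a block-diagonal matrix. Number the levels consecutively, and group the pairs with $\ell(x)<\ell(y)$ by the leading bit in which the two numbers differ. Each of these $O(\log m)$ groups is a direct sum of rectangles, one for each common prefix. The remaining pairs are transposes of these. Hence $\|\Gamma\|$ is at most $O(\log m)$ times the bound of Proposition 1.

**Copeland.** Let $\Delta=(k-1)/(2n)$, and define
$$F_a(x,t)=a+m\sum_{b\ne a}\operatorname{sgn}(\mu_{ab}(x)+t).$$
The winner is the unique maximizer of $F_a(x,0)$. Let $\ell(x)$ be this maximum.

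Fix $a\ne r(x)$, choose $k-1$ votes at random, and move $a$ to the top of each. If $\mu_{ab}(x)\le0$, at least half of all votes prefer $b$ to $a$. By Hoeffding's inequality, $\mu_{ab}$ then rises by at least $\Delta$, except with probability $e^{-(k-1)/8}<1/m$. So some choice of votes works for all such $b$ simultaneously.

The change does not raise the score of $r(x)$, who must still win. Therefore $F_a(x,\Delta)<\ell(x)$. If $a=r(y)$ and $\ell(x)\le\ell(y)$, this gives $F_a(x,\Delta)<F_a(y,0)$. Thus $\mu_{ab}(y)>\mu_{ab}(x)+\Delta$ for some $b$, and Proposition 1(1) applies.

**Maximin.** Let $\Delta=(k-1)/n$, and let $s(x)$ be the score of the winner $c$. We claim that every other score is at most $s(x)-2\Delta$.

Let $b$ minimize $\mu_{cb}(x)$. Move $c$ to the bottom of $k-1$ votes that prefer $c$ to $b$, or of all such votes if there are fewer. No other candidate's score falls, and $c$ must still win. If no vote now preferred $c$ to $b$, then $c$ would score $-1$ and lose to the top candidate of any vote. So exactly $k-1$ votes were changed and the score of $c$ fell by at least $2\Delta$. This proves the claim.

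Put $\ell(x)=\lfloor s(x)/\Delta\rfloor$. It takes $O(m^3)$ values, either because $k/n\ge m^{-3}$ or because of line 2(b). Let $b(x,a)$ minimize $\mu_{ab}(x)$. If $a=r(y)\ne r(x)$, $\ell(x)\le\ell(y)$ and $b=b(x,a)$, then
$$\mu_{ab}(x)\le s(x)-2\Delta\le s(y)-\Delta\le\mu_{ab}(y)-\Delta.$$
So Proposition 1(2) applies. ∎

*Proof of Proposition 1.* Let $\Lambda_\gamma$ be the law of a variable that is uniform on $[0,1]$ with probability $\gamma$ and zero otherwise. For candidates $a$ and ordered pairs $a\ne b$, draw the following independently.

- Draw $\alpha_a\sim\Lambda_p$, with $p=m^{-1/2}$.
- In part 2, draw $\beta_{ab}\sim\Lambda_q$, with $q=m^{-1/4}$. In part 1, set $\beta_{ab}=1$ and $q=1$.
- Draw $G_{ab}\in\mathbb C$ with independent standard Gaussian real and imaginary parts.

Let $R=m\sqrt{pq}$, which equals $m^{3/4}$ in part 1 and $m^{5/8}$ in part 2. Put $\kappa=\sqrt{2\ln(32m^5)}/\Delta$ and $N=12\kappa R\sqrt{\ln m}$. Define the following functions on $\Sigma$:
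$$Z=\kappa\sum_{a\ne b}\alpha_a\beta_{ab}G_{ab}\chi_{ab},\qquad J=\mathbf 1[N+\operatorname{Re}Z<0],\qquad w=N+Z-J\cdot(N+\operatorname{Re}Z).$$
The last term makes $\operatorname{Re}w\ge0$.

This correction is rarely needed. Except with probability $(m+1)e^{-\sqrt m/3}$, at most $2mp$ of the $\alpha_a$ are nonzero and each row of $\beta$ has at most $2mq$ nonzero entries. Given such $\alpha$ and $\beta$, the variable $\operatorname{Re}Z(v)$ is a centered Gaussian of variance at most $6\kappa^2R^2$. This remains true if one $\alpha_a$ is set to 1. In either case,
$$\Pr[J(v)=1]=O(m^{-12})\quad\text{for every }v.\tag{3}$$

The next lemma is the key step. Up to the rare correction, the cost of switching on a variable can be charged entirely to $y$, or entirely to $x$.

**Lemma 3** (One-sided steps). *Let $s\sim\Lambda_\gamma$ be one of the variables $\alpha_a,\beta_{ab}$. Others among these variables may be fixed. Write $Z=Z'+s\zeta$, and put $\lambda(s)=\mathbf 1[s>0](1-\gamma+\gamma s)/\gamma$. Then*
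$$\mathbb EK_w-\mathbb E[K_w\mid s=1]=\mathbb E\Big[\lambda(s)K_w\sum\nolimits^{\ne}_j\Big((2-J(y_j))\zeta(y_j)-J(x_j)\zeta(x_j)\Big)\Big].$$
*The identity also holds if, inside the sum, $x_j$ and $y_j$ are exchanged and $\zeta$ is replaced by $\bar\zeta$.*

*Proof.* For $t\in\mathbb C$, let $\phi(t)$ be the expectation of $K_w(x,y)$ when $Z=Z'+t\zeta$. We may differentiate under the expectation. Indeed, the integrand is Lipschitz in $t$ with the integrable constant $2\max_v|\zeta(v)|$. It is also almost surely differentiable at each given $t$, because $\operatorname{Re}Z(v)$ has no atom at $-N$.

Multiplying the Gaussians in $\zeta$ by a common phase preserves their law and leaves $Z'$ unchanged. So $\phi$ depends only on $|t|$, and at real $t>0$ its derivative in the imaginary direction vanishes. Its real derivative there equals $\partial\phi$, where
$$\partial=\frac{\partial}{\partial\operatorname{Re}t}-i\,\frac{\partial}{\partial\operatorname{Im}t}.$$
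From $\partial Z=2\zeta$ and $\partial\bar Z=0$ we get $\partial w=(2-J)\zeta$ and $\partial\bar w=-J\zeta$. Substitute these into
$$\mathbb E\phi(s)-\phi(1)=-\int_0^1(1-\gamma+\gamma t)\,\phi'(t)\,dt,$$
and use that $s$ has density $\gamma$ on $(0,1]$. This gives the first identity. The second follows from $K_w(x,y)=\overline{K_w(y,x)}$. ∎

Note that $\lambda\le1/\gamma$, that $\mathbb E\lambda^2\le1/\gamma$, and that $s$ is independent of $\zeta$.

**Step 1: random weights.** We have $|w|\le N+|Z|$ and $\mathbb E|Z(v)|^2\le2\kappa^2R^2$. By (2), the kernel $H_0=\mathbb EK_w$ satisfies $\|1-H_0\|_\Gamma=O(N)$.

**Step 2: the row.** Let $H_1(x,y)=\mathbb E[K_w\mid\alpha_{a(y)}=1]$. Apply the first identity of Lemma 3 with $s=\alpha_{a(y)}$, for which $\mathbb E|\zeta|^2\le2\kappa^2mq$. The factor $\lambda(s)(2-J(y_j))\zeta(y_j)$ does not depend on $x$. By (1), it contributes $O(\kappa\sqrt{mq/p})=O(\kappa R)$.

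For the term containing $J(x_j)$, split $Y$ into the $m$ sets $Y_a=\{y:a(y)=a\}$. By (1), (3) and the Cauchy–Schwarz inequality, each set contributes at most
$$p^{-1}\max_v\|\zeta(v)\|_{L^4}\Pr[J(v)=1]^{1/4}=O(\kappa m^{-2}).$$
Thus $\|H_0-H_1\|_\Gamma=O(\kappa R)$.

**Step 3: the entry.** In part 1, put $H_2=H_1$. In part 2, define for $y\in Y_a$
$$H_2(x,y)=\mathbb E[K_w\mid\alpha_a=\beta_{a,b(x,a)}=1].$$
Fix $a$ and set $\alpha_a=1$. On $X\times Y_a$, apply the second identity of Lemma 3 with $b=b(x,a)$, $s=\beta_{ab}$ and $\zeta=\kappa G_{ab}\chi_{ab}$. The main factor now does not depend on $y$, so it contributes $O(\kappa/\sqrt q)$. The other term contributes $O(\kappa)$, after splitting $X$ by the value of $b(x,a)$ and using (3) as before.

The norm of a matrix is at most the Euclidean norm of the norms of its column blocks. Hence $\|H_1-H_2\|_\Gamma=O(\kappa\sqrt{m/q})=O(\kappa R)$.

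**Step 4: the remainder.** Partition $X\times Y$ into at most $m^2$ rectangles. Use the value of $a(y)$ and, in part 2, also the value of $b(x,a(y))$. On each rectangle there is a fixed set of at most $m$ ordered pairs with $\alpha_a\beta_{ab}=1$. The margins of these pairs separate every $x$ from every $y$ by $\Delta$ in $\ell_\infty$.

Average over $\operatorname{Im}G_{ab}$ for these pairs. This writes $H_2$ as the entrywise product of the Gaussian kernel of Lemma 2(3) and $\mathbb EK_{w'}$, where $w'$ omits those imaginary parts. We may take $\eta=2me^{-\kappa^2\Delta^2/2}=1/(16m^4)$. By Lemma 2, each rectangle contributes at most $\|\Gamma\|/(2m^2)$.

The four steps give $\|\Gamma\|\le O(N)+\|\Gamma\|/2$, and $N=O(R\log m/\Delta)$. ∎

## 5 Comparing Quantum and Classical Voting

**When does quantum help?** Suppose $k\ge\sqrt n$ and the error is constant. Sampling with replacement needs $\Omega((n/k)^2)$ votes [Liu et al., 2023, Theorem 3]. For both of our rules, $(n/k)^2\operatorname{polylog}m$ samples suffice [Bhattacharyya and Dey, 2015].

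Ignoring logarithms, the algorithm of Liu et al. beats sampling while $(m!)^3\ll n/k$, and mean estimation does so while $m\ll n/k$. Algorithm 1 extends this range to $m\ll(n/k)^{4/3}$ for Copeland and to $m\ll(n/k)^{8/5}$ for maximin.

The classical upper bound also shows that Theorem 1 can be tight only when $k/n$ is polynomially small in $m$. The next section makes an assumption of this kind.

## 6 Limits on Further Accelerating Quantum Voting

Below, $C$ is a sufficiently large absolute constant. An algorithm must be correct with probability at least $2/3$ on every profile with $\mathrm{MoV}\ge k$.

**Theorem 2.** *Let $m\ge C$ and $C\sqrt{n\log m}\le k\le n/(Cm^7)$. Every quantum algorithm needs $\Omega(m^{3/4}n/k)$ queries for Copeland and $\Omega(m^{5/8}n/k)$ queries for maximin.*

**Theorem 3.** *For every $m\ge C$, there is an anonymous rule satisfying canceling out that needs $\Omega(m!\,n/k)$ queries whenever $C\sqrt{n\,m!}\le k\le n/(C(m!)^3)$.*

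By repetition, we may assume that the error is at most $10^{-5}$. Both proofs begin by passing to continuous time.

Take operators $E_l$ with $\sum_lE_lE_l^*\preceq I$. For a complex vector $z$, define the anti-Hermitian operator
$$A(z)=\sum_l(z_lE_l-\bar z_lE_l^*).$$
A *process* starts in a fixed state and alternates unitaries independent of $z$ with evolutions $e^{\pm tA(z)}$. It ends with a projective measurement. Its *duration* is the sum of the times $t$.

**Lemma 4.** *Let $f_l:\Sigma\to[-F,F]$ have mean zero and Gram matrix $\preceq I$ under the uniform distribution, and let $\delta>0$. Every $T$-query algorithm yields a process of duration $2\delta T$ with the following property. Suppose $z=u+i\theta$, with $u,\theta$ real, and*
$$p_u(v)=\frac1{m!}\Big(1+2\delta\sum_lu_lf_l(v)\Big)\ge0\quad\text{for all }v.$$
*Then the output of the process is within total variation $O(T\delta^2F^2\|z\|_1^2)$ of the output of the algorithm on $n$ independent votes from $p_u$.*

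*Proof.* Let $\psi_0$ be the uniform superposition over $\Sigma$. Put $\xi_l=f_l\psi_0$ and $E_l=\xi_l\psi_0^*$. The Gram condition gives $\sum_lE_lE_l^*\preceq I$. Define the unit vector
$$\psi_z(v)=\sqrt{p_u(v)}\;e^{i\delta\sum_l\theta_lf_l(v)}.$$
Both $\psi_z$ and $e^{\delta A(z)}\psi_0$ equal $\psi_0+\delta\sum_lz_l\xi_l$ up to an error of $O(\delta^2F^2\|z\|_1^2)$. Hence some unitary $U_z$, within this order of distance from $e^{\delta A(z)}$, maps $\psi_0$ to $\psi_z$.

Keep $n$ registers, each initially in state $\psi_0$. To answer a query with index $j$, swap register $j$ into a fixed slot and apply $U_z$ there. Add the slot to the answer register, apply $U_z^{-1}$, and swap back. After conjugation by $U_z^{\otimes n}$, this is the algorithm run on the superposition of profiles $\psi_z^{\otimes n}$. The profile serves only as a control, so the output has exactly the required law. Finally, replace the $2T$ uses of $U_z^{\pm1}$ by $e^{\pm\delta A(z)}$. ∎

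*Proof of Theorem 2.*

**Step 1: prescribe the pairwise margins.** Under a uniform ranking, $\mathbb E\chi_{ab}\chi_{ac}=1/3$ for distinct $a,b,c$, and comparisons of disjoint pairs are independent. So the Gram matrix of $(\chi_{ab})_{a<b}$ is $(I+mP)/3$. Here $P$ is the orthogonal projection on antisymmetric matrices given by $(Pu)_{ab}=\frac1m\sum_c(u_{ac}-u_{bc})$.

Put
$$f=(I+mP)^{-1}\chi=\Big(I-\frac m{m+1}P\Big)\chi.$$
Then $f$ has mean zero, its Gram matrix is $\preceq I/3$, and $\mathbb Ef\chi^{\mathsf T}=I/3$. If $a$ and $b$ are $g$ positions apart, then $f_{ab}=\chi_{ab}(1-\frac{2g}{m+1})$, so $|f_{ab}|\le1$.

A *coordinate* $l$ is either one comparison, with $f_l=f_{ab}$, or two comparisons, with $f_l=f_{ab}+f_{ab'}$. Each pair of candidates belongs to exactly one coordinate. Lemma 4 then applies with $F=2$.

Take $\delta=30k/n$ and $|u_l|\le3$, so that $p_u\ge0$. For a comparison in coordinate $l$, the expectation of $n\mu_{ab}$ is $20ku_l$. By Hoeffding's inequality, all these margins are within $k$ of their expectations, except with probability $m^2e^{-k^2/(2n)}\le10^{-5}$. They then stay within $3k$ when fewer than $k$ votes are changed.

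Some coordinates will be *fixed* at real values in $[-1,1]$, and the others will be *free*. From now on, $x$ and $y$ denote sign patterns on the free coordinates. On a free coordinate set
$$z_l=2x_l+\sigma_l+i\theta_l,$$
with independent uniform signs $\sigma_l$ and Gaussians $\theta_l\sim\mathcal N(0,m^2)$. Thus $u_l$ has the sign of $x_l$, and $|u_l|\in\{1,3\}$.

For each rule we will give two sets of patterns, $X$ and $Y$. Whenever the margins are within $3k$ of their expectations, a candidate $c_0$ will win for patterns in $X$. For a pattern in $Y$, another candidate determined by the pattern will win. The sampled profile therefore has that winner and $\mathrm{MoV}\ge k$, except with probability $10^{-5}$.

We will also choose a number $\tau\in[1,m]$ and show that the duration is $\Omega(\tau)$. This gives $T=\Omega(\tau n/k)$. We may assume that the duration is at most $\tau$. Since $\mathbb E\|z\|_1^2=O(m^6)$, the average error in Lemma 4 is $O(\delta m^7)$. The process thus distinguishes $X$ from $Y$ with error at most $10^{-4}$ on every pattern.

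**Step 2: few coordinates are disturbed.** Hold $\sigma$ and $\theta$ in superposition, with amplitudes equal to the square roots of their densities. Let $\Psi_x$ be the joint state for pattern $x$, and let $A_x$ be its generator.

On the qubit holding $\sigma_l$, let $|0\rangle$ be the uniform superposition and let $|1\rangle=\sigma_l|0\rangle$. Define
$$\Pi_l=|1\rangle\langle1|,\qquad S_l=-i\,\partial/\partial\theta_l,\qquad\nu_l=\Pi_l-\sigma_lS_l+2S_l^2.$$
All states are Schwartz functions of $\theta$, and all operators used below preserve this class. This justifies the commutator calculations.

Since $\sigma_lS_l\preceq\frac23\Pi_l+\frac32S_l^2$, we have $\nu_l\succeq\frac13\Pi_l+\frac12S_l^2$. Since $[S_l,i\theta_l]=1$, the commutator $C_l=[\nu_l,z_l]$ equals $4S_l-2|0\rangle\langle1|$. Consequently,
$$\Pi_l\preceq3\nu_l,\qquad C_l^*C_l\preceq64\nu_l,\qquad[\nu_l,A_x]=C_lE_l+C_l^*E_l^*.\tag{4}$$

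Write $e_x(l)=\|E_l^*\Psi_x\|$ and $t_x(l)=\|\Pi_l\Psi_x\|$. Let $V_x=\sum_l\langle\Psi_x,\nu_l\Psi_x\rangle$, with the sum over free coordinates. Initially $V_x\le1/2$. The unitaries of the process leave $V_x$ unchanged. During the evolutions, (4) and the Cauchy–Schwarz inequality give $|\dot V_x|\le16\sqrt{V_x}$. Hence, at all times,
$$\sum_le_x(l)^2\le1,\qquad V_x=O(\tau^2),\qquad\sum_lt_x(l)^2=O(\tau^2).\tag{5}$$

Suppose $y$ is obtained from $x$ by changing $x_l$ from $-1$ to $1$. For a $2\times2$ matrix $M$, write $M_l$ for its action on the $l$-th qubit. Then
$$M_lA_x-A_yM_l=M^\sharp_l(E_l-E_l^*),\qquad\text{where }M^\sharp=M\sigma-\sigma M-4M.\tag{6}$$
We use two matrices, written in the basis $|0\rangle,|1\rangle$:
$$B=\begin{pmatrix}1&2\\-2&-7\end{pmatrix},\quad B^\sharp=24\,\Pi,\qquad\qquad Q=\begin{pmatrix}1&0\\-4&1\end{pmatrix},\quad Q^\sharp=\begin{pmatrix}0&0\\16&-8\end{pmatrix}.$$
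Note that $\|B\|<8$.

Our progress measures are averages of $\langle\Psi_y,O\Psi_x\rangle$, where $O$ acts only on the registers of $\sigma$ and $\theta$. They change only during the evolutions. If $x\in X$, $y\in Y$ and $\|O\|\le8$, then splitting by the final measurement shows that at the end
$$|\langle\Psi_y,O\Psi_x\rangle|\le8\cdot2\sqrt{10^{-4}}=0.16.\tag{7}$$

**Step 3: Copeland.** Let $h=\lfloor(m-1)/12\rfloor$ and $\tau=h^{3/4}$. The candidates are $c_0$, $4h$ row candidates, $2h$ pairs of twins, and $g\ge4h$ fillers. There is one free coordinate for each row candidate and each pair of twins. The fixed coordinates have values $\pm1$, chosen as follows.

- The row candidates and $c_0$ form a regular tournament, and they beat all fillers.
- The fillers beat all twins.
- Candidate $c_0$ beats exactly $2h+1$ twins.

The remaining signs are arbitrary. Candidate $c_0$ has $4h+1+g$ wins. A row candidate with $j$ positive entries has $2h+2j+g$ wins. Everyone else has at most $4h+g$.

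Let $X$ consist of the patterns with $h$ positive entries in every row. Let $Y$ consist of those with $h+1$ in one row and $h$ in the others. The winners are then as required in Step 1.

Choose uniformly a pair $(x,y)\in X\times Y$ that differs in a single coordinate $l$. Each $x$ lies in $4h^2$ such pairs, and each $y$ lies in $h+1$. The measure $\Phi=\mathbb E\langle\Psi_y,B_l\Psi_x\rangle$ starts at 1. By (5), (6) and the Cauchy–Schwarz inequality,
$$|\dot\Phi|\le24\,\mathbb E\big[e_y(l)t_x(l)+t_y(l)e_x(l)\big]=O(\tau/h^{3/2})=O(1/\tau).$$
By (7), the duration is $\Omega(\tau)$. This proves the Copeland bound.

**Step 4: the maximin instances.** Let $h=\lfloor(m-1)/2\rfloor$ and $\tau=h^{5/8}$. The free coordinates compare $h$ row candidates with $h$ column candidates. Each row candidate beats $c_0$ with value $1/2$. Candidate $c_0$ beats every remaining candidate with value 1. All other fixed values are zero.

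In units of $20k/n$, the expected margins give $c_0$ the score $-1/2$. They give score 0 to a row candidate with no negative entry, and score at most $-1$ to everyone else. These gaps survive errors of $3k/n$ in each margin.

Let $X$ consist of the patterns with exactly one negative entry in each row. Choose $x\in X$ and a row $a$ uniformly. Let $l$ be the negative entry of that row, and obtain $y$ by making it positive. Let $Y$ be the set of all such $y$. Given $y$, the coordinate $l$ is uniform in row $a$. By (5),
$$\mathbb Ee_x(l)^2\le1/h,\qquad\mathbb Ee_y(l)^2\le1/h.\tag{8}$$

**Step 5: the negative entries are rarely disturbed.** We show that at all times
$$\mathbb Et_x(l)^2=O(h^{-1/4}).\tag{9}$$
Obtain $x'$ from $x$ by moving the negative entry $l$ to a uniformly random other position $l'$ in its row. The joint law is symmetric in $(x,l)$ and $(x',l')$. Given $x'$, the coordinate $l$ is uniform among $h(h-1)$ entries. So (5) gives
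$$\mathbb Ee_{x'}(l)^2=O(h^{-2}),\qquad\mathbb Et_{x'}(l)^2=O(\tau^2/h^2).$$

The measure $\Phi'=\mathbb E\langle Q_{l'}\Psi_{x'},Q_l\Psi_x\rangle$ starts at 1. By (6), both of its vectors evolve under the same generator $A_y$, apart from the terms containing $Q^\sharp$. Using $Q^\sharp=\Pi Q^\sharp$, symmetry and (8), we obtain
$$|\dot\Phi'|=O\big(\mathbb E[e_{x'}(l)+t_{x'}(l)e_x(l)]\big)=O(1/h+\tau/h^{3/2}).$$
Hence $|\Phi'|\ge1-O(h^{-1/4})$ at all times.

On the other hand, $Q=(I-\Pi)+\Pi Q$. Since $l\ne l'$, this gives
$$|\langle Q_{l'}\Psi_{x'},Q_l\Psi_x\rangle|\le\sqrt{(1-t_{x'}(l')^2)(1-t_x(l)^2)}+O\big(t_{x'}(l)+t_x(l')\big).$$
Averaging yields $|\Phi'|\le1-\mathbb Et_x(l)^2+O(\tau/h)$. The two bounds on $|\Phi'|$ prove (9).

**Step 6: discount heavily disturbed rows.** On pattern $y$, the process may disturb much of row $a$. We therefore add a cutoff to the progress measure. Put $L=h^{3/4}$, let $j$ range over the entries of row $a$ other than $l$, and define
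$$W=\sum_j\nu_j,\qquad\rho_l=(I+W/L)^{-1},\qquad\Phi=\mathbb E\langle\Psi_y,B_l\rho_l\Psi_x\rangle.$$
Since $\rho_l\succeq I-W/L$, initially $\Phi\ge1/2$. By (7), finally $|\Phi|\le0.16$.

We first bound the effect of the cutoff. Let $\hat\Pi$ be the sum of the projections $\Pi$ over all of row $a$. By (4), and because inversion reverses operator order,
$$\rho_l^2\preceq\rho_l\preceq\Big(I+\frac1{3L}\sum_j\Pi_j\Big)^{-1}.$$
These operators act on different registers from $\Pi_l$. Multiplying by $\Pi_l$ and summing over $l$ in the row gives
$$\sum_l\Pi_l\rho_l^2\preceq\hat\Pi\Big(I+\frac{\hat\Pi-I}{3L}\Big)^{-1}\preceq3L\cdot I.$$
Hence $\mathbb E\|\Pi_l\rho_l\Psi_y\|^2\le3L/h$.

By (4), (6) and the resolvent identity,
$$B_l\rho_lA_x-A_yB_l\rho_l=24\,\Pi_l(E_l-E_l^*)\rho_l-\frac1LB_l\rho_l\sum_j(C_jE_j+C_j^*E_j^*)\rho_l.$$
We bound the four resulting contributions to $|\dot\Phi|$, up to constant factors.

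- By (8) and (9), the term with $E_l$ contributes
$$\mathbb E[e_y(l)t_x(l)]=O(h^{-1/2}h^{-1/8}).$$
- By (8) and the cutoff bound, the term with $E_l^*$ contributes
$$\mathbb E\big[\|\Pi_l\rho_l\Psi_y\|\,e_x(l)\big]=O(\sqrt L/h).$$
- By (4) and (5), and because $a$ is uniform given $x$, the terms with $C_jE_j$ contribute
$$\frac1L\,\mathbb E\sum_je_y(j)\|C_j\rho_l\Psi_x\|\le\frac8L\,\mathbb E\|W^{1/2}\Psi_x\|=O\Big(\frac{\tau}{L\sqrt h}\Big).$$
- Since $\|W^{1/2}\rho_l\|\le\sqrt L$, the terms with $C_j^*E_j^*$ contribute
$$\frac1L\,\mathbb E\sum_j\|C_j\rho_l\Psi_y\|\,e_x(j)\le\frac8{\sqrt L}\,\mathbb E\Big(\sum_je_x(j)^2\Big)^{1/2}=O\Big(\frac1{\sqrt{Lh}}\Big).$$

The first three bounds are $O(h^{-5/8})$, and the fourth is $O(h^{-7/8})$. So $|\dot\Phi|=O(1/\tau)$, and the duration is $\Omega(\tau)$. This proves the maximin bound. ∎

*Proof of Theorem 3.* We use the polynomial method [Beals et al., 2001]. Split the rankings into $d=m!/2$ pairs $(v_l,v_l')$. By the Gilbert–Varshamov bound, there is a code $\mathcal C\subseteq\{\pm1\}^d$ with distance at least $d/4$ and size at least $e^{d/8}$.

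For a small constant $c>0$, the multilinear polynomials of degree at most $cd$ form a space of dimension less than $|\mathcal C|$. So some nonzero $\phi:\mathcal C\to\mathbb R$ is orthogonal to all of them.

Let $g_l$ be the number of votes equal to $v_l$ minus the number equal to $v_l'$. The rule finds the first $u\in\mathcal C$ maximizing $\langle u,g\rangle$. It elects candidate 1 if $\phi(u)>0$, and candidate 2 otherwise. This rule is anonymous and satisfies canceling out.

Apply Lemma 4 with $f_l=\sqrt d\,(\mathbf 1_{v_l}-\mathbf 1_{v_l'})$, $\delta=5k/(n\sqrt d)$ and $z=u\in\mathcal C$. For every other codeword $u'$, we have $\mathbb E\langle u-u',g\rangle\ge5k$. All these differences are at least $4k$, except with probability $2^de^{-k^2/(8n)}$. Changing one vote moves each difference by at most 4, so in that event $\mathrm{MoV}\ge k$.

Let $\tau=2\delta T$. We may assume $\tau\le\sqrt d$, since otherwise we are done. The error in Lemma 4 is then $O(d^3k/n)$. So the process outputs the winner assigned to $u$ with probability at least $0.9$.

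Here $\|A(u)\|=\sqrt d$. In the power series of the final state, the terms of degree $j$ in $u$ therefore have total norm at most $(\tau\sqrt d)^j/j!$. Truncation gives a real polynomial of degree $O(1+\tau\sqrt d)$ that approximates the probability of output 1 to within $0.1$.

After subtracting $1/2$, this polynomial has positive inner product with $\phi$. Its degree must exceed $cd$. Thus $\tau=\Omega(\sqrt d)$ and $T=\Omega(dn/k)$. ∎

## 7 Conclusions and Future Works

Up to a factor of $\log^2m$, the optimal coefficient of $n/\mathrm{MoV}$ is $m^{3/4}$ for Copeland and $m^{5/8}$ for maximin. Quantum queries thus separate two rules whose classical sample complexities agree up to logarithms. For general anonymous rules, the optimal coefficient is $\Theta(m!)$.

Several questions remain. Algorithm 1 comes from a semidefinite program, and we do not know how to implement it with few gates and qubits. The range of margins in Theorem 2 has not been optimized, and our lower bounds treat only constant error. The optimal dependence on $m$ for single transferable vote is not determined here.
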